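\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\def\ep{\varepsilon}

\title{Recovery Times and Cutoff Profiles in a Stochastic Compartmental Model for Fast Axonal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Popovic, McKinley and Reed showed that their compartmental model of axonal transport has a product Poisson equilibrium, and bounded the time a depleted compartment needs to come back near its mean. We compute the total variation distance of the entire axon from equilibrium, up to an error that vanishes as the elapsed time $t$ grows. Any set of compartments may be perturbed, with at most $e^{o(t)}$ vesicles placed in each. The vesicles are independent and move forward with fixed kinetics. The time spent in a compartment may have any law with a bounded density and an exponential moment. We use the formula to answer three questions: (1) How long does a depleted segment remain detectable? (2) Does a long axon forget a prescribed initial configuration abruptly? (3) Which configurations are forgotten first, and, among bounded configurations, which last?
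\end{abstract}

\section{Introduction}

A neuron supplies its axon with vesicles that are made in the cell body and carried along microtubules by motor proteins. A vesicle alternates between runs and pauses, so a group of vesicles drifts at a constant mean velocity while slowly spreading. The same mechanism repairs disturbances. If part of the axon is emptied or overloaded, the defect is carried downstream, smoothed, and eventually expelled. This paper is about how long that takes.

The spreading wave was first analyzed with partial differential equations \cite{reed90}, and then through the motion of a single particle \cite{brooks}. Popovic, McKinley and Reed \cite{pmr} introduced a Markov chain for all the vesicles in an axon of $N$ compartments. Their analysis of the whole cell rests on the fact that the equilibrium is a product of Poisson laws \cite[Proposition 4.1]{pmr}. For the return to equilibrium they gave a time after which the counts in one depleted compartment are probably close to their equilibrium means \cite[Proposition 4.4]{pmr}. They treated a longer segment by merging it into a single compartment. This gives no lower bound and does not compare the spatial configuration with the equilibrium law. They also singled out exponential waiting times as a limitation of their analysis. Later queueing models of the axon have addressed delivery to synapses \cite{bressloff}.

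The model is a network of infinite-server queues, or equivalently a monomolecular reaction network. The law of such a network at a given time is a convolution of Poisson and multinomial laws \cite{jh}, and the Poisson structure survives with general waiting times \cite{mw}. Anderson and Kim \cite{ak} bounded mixing times for certain fixed networks as the initial state grows. Barbour, Brightwell and Luczak \cite{bbl} proved cutoff, an abrupt fall of the distance from equilibrium, for large populations with a fixed number of species. Most recently, Wu, Kang and Jia \cite{wkj} found the optimal exponential rate of convergence of a fixed stable linear network. For the axon that rate does not depend on $N$, so it does not determine the recovery time of a long axon. Bounds that are uniform in the dimension come from multivariate Poisson approximation \cite{roos}, but they do not give the value of a distance of order one.

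Here we find that value, in a setting where the number of compartments is unbounded and each holds only a few vesicles at equilibrium.

\subsection{Summary of Results}

Section \ref{sec:model} describes the model, with general waiting times. To a perturbation we attach a vector $m$, which measures the error in the mean at time $t$, and a matrix $K$, which measures the shortfall in the fluctuations. Both are computed from the motion of one vesicle. Section \ref{sec:particle} gives the estimates on that motion that we need.

Section \ref{sec:system} treats the whole axon. The main result is Proposition \ref{prop:main}. If $t\to\infty$ and at most $e^{o(t)}$ vesicles are placed in each compartment, then the distance from equilibrium equals the distance between the Gaussian laws $\mathcal N(m,I-K)$ and $\mathcal N(0,I)$, up to $o(1)$. There is no condition on $N$ or on the perturbed set.

In Section \ref{sec:gap} we empty a segment of $n$ compartments that begins $D$ compartments from the distal end, and let $n\to\infty$. There is a transition at $n\asymp D^{1/4}$. Shorter gaps fade gradually, on the time scale $n^4$. Longer gaps have a cutoff at time $D/c$, where $c$ is the mean velocity. We find the limiting profile in each regime and at the transition.

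In Section \ref{sec:whole} we prescribe the contents of every compartment, with $e^{o(N)}$ vesicles in each. There is then always a cutoff at $N/c$. The evenly spaced configuration is asymptotically the fastest to recover. Its window has order $\sqrt N$, and its profile is determined by the spectrum of a Hankel operator with Gaussian kernel. The slowest configuration with at most $M$ vesicles per compartment recovers later by a time of order $\sqrt{N\log N}$, in a narrower window of order $\sqrt{N/\log N}$.

Several tools are borrowed. Charlier polynomials are used for multivariate Poisson approximation in \cite{roos}. Han and Niles-Weed \cite{hnw} use complex Gaussian integrals to bound $\chi^2$ distances in the related problem of permutation mixtures. Bounding an exponential moment through a transport inequality is an idea of Bobkov and G\"otze \cite{bg}. Profiles given by a shift of a Gaussian law, which correspond to $K=0$ below, are known for the symmetric exclusion process with reservoirs \cite{gjmm}.

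\section{The model and its parameters}\label{sec:model}

In \cite{pmr}, vesicles enter the first compartment on transport at rate $rq_0$. A vesicle on transport steps forward at rate $r$ and unbinds at rate $k_2$. A vesicle off transport rebinds at rate $k_1$. Each step delivers the vesicle on transport, so its visits to successive compartments are independent and identically distributed. We keep only this feature.

\begin{definition}[Compartmental model with general waiting times]\label{def:model}
A visit consists of a random duration $\tau>0$ and a random path $\zeta:[0,\tau)\to\{0,1\}$, where $1$ means on transport. Vesicles arrive at the points of a Poisson process of rate $\beta$ on $\R$. They make independent, identically distributed visits to compartments $1,\dots,N$ in order, and then leave. We assume that $\tau$ has a bounded density and a finite exponential moment, and that
\[
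\lambda_a:=\beta\,\E\int_0^\tau\one\{\zeta(u)=a\}\,du>0,\qquad a=0,1.
\]
\end{definition}

The mean velocity, diffusivity, density and spread at time $t$ are
\[
c=1/\E\tau,\qquad \sigma^2=c^3\operatorname{Var}\tau,\qquad \rho=\lambda_0+\lambda_1=\beta/c,\qquad w=\sigma\sqrt t .
\]
In the Markov model $\tau$ is of phase type, with density at most $r$, and
\[
\lambda_1=q_0,\quad \lambda_0=\frac{k_2q_0}{k_1},\quad c=\frac{rk_1}{k_1+k_2},\quad \sigma^2=c+\frac{2k_1k_2r^2}{(k_1+k_2)^3}.
\]
The estimates in \cite{pmr} are $r=100$, $k_2=1$ and $k_1=1/3$ per second, with $q_0\approx1$ and compartments of length 10 nm. They give $c=25$, $\sigma^2=2837.5$ and $\rho=4$.

Let $S=\{1,\dots,N\}\times\{0,1\}$, and put $\lambda_y=\lambda_a$ for $y=(i,a)$. By the marking theorem for Poisson processes, the counts at the sites of $S$ have the law $\pi=\bigotimes_y\mathrm{Pois}(\lambda_y)$ at every time.

\begin{definition}[Perturbation]\label{def:pert}
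At time $0$ all vesicles in a set $R$ of compartments are removed, and a prescribed number $\eta_i$ of new vesicles is inserted in each $i\in R$. The new vesicles move independently of each other and of the old ones. Each stays in its first compartment for a time $\tau_0$, with any on/off pattern, and then makes independent ordinary visits. The law of $\tau_0$ may depend on the vesicle, but $\E e^{b_0\tau_0}\le C_0$ for fixed $b_0,C_0>0$.
\end{definition}

In the Markov model this includes the equilibrium conditioned on any configuration in $R$. Let $Z(t)\in\mathbb N^S$ be the vector of counts after the perturbation. Our object of study is
\[
d(t)=d_{TV}\big(\mathrm{Law}(Z(t)),\pi\big).
\]

Let $x_j$ be the starting compartment of the $j$th inserted vesicle, and $p_j(y)$ the probability that it is at $y$ at time $t$. Let $g(y)\le\lambda_y$ be the expected number of removed vesicles that would have been at $y$ at time $t$. The vesicles that are not removed still form a Poisson process. Hence $Z(t)$ is the sum of a vector with law $\bigotimes_y\mathrm{Pois}(\lambda_y-g(y))$ and of the independent inserted vesicles. Define
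\begin{equation}\label{eq:mK}
m_y=\frac{\E Z_y-\lambda_y}{\sqrt{\lambda_y}},\qquad f_j(y)=\frac{p_j(y)}{\sqrt{\lambda_y}},\qquad K=\sum_jf_jf_j^{T},
\end{equation}
so that $\sqrt{\lambda_y}\,m_y=\sum_jp_j(y)-g(y)$. We write $|m|$ for the Euclidean norm, $\|K\|$ for the operator norm and $\|K\|_2$ for the Hilbert--Schmidt norm. Set
\[
G(m,K)=d_{TV}\big(\mathcal N(m,I-K),\mathcal N(0,I)\big)\quad\text{if }\|K\|<1,
\]
and $G(m,K)=1$ otherwise.

Throughout, $\beta$, the law of a visit, $b_0$ and $C_0$ are fixed. The letters $b$ and $C$ denote positive constants that may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_t(x)=w^{-1}\phi((x-ct)/w)$.

\section{Estimates from the Particle Perspective}\label{sec:particle}

Consider one vesicle on an infinite axon, with first waiting time $\tau_0$. Let $p(k,a)$ be the probability that at time $t$ it has advanced exactly $k$ compartments and is in state $a$, with $p(k,a)=0$ for $k<0$. Then $p_j(i,a)=p(i-x_j,a)$. At equilibrium a compartment holds $\rho$ vesicles on average, and their remaining times have density $c\,\Prob\{\tau>u\}$, which has an exponential moment. With this law for $\tau_0$,
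\[
g(i,a)=\rho\sum_{x\in R}p(i-x,a).
\]
All estimates in this section are uniform over these choices of $\tau_0$.

We use Richter's local limit theorem \cite{richter}. Let $S_k$ be a sum of $k$ independent copies of $\tau$, let $h_k$ be its density, and let $s_\tau^2=\operatorname{Var}\tau$. Since $\tau$ has a bounded density and an exponential moment, there is a function $\Lambda(x)=x^2/2+O(x^3)$, analytic near $0$, such that
\begin{equation}\label{eq:richter}
h_k(v)=\frac{e^{-k\Lambda(x)}}{s_\tau\sqrt{2\pi k}}\big(1+O(k^{-1/2}+|x|)\big),\qquad x=\frac{v-k/c}{ks_\tau},
\end{equation}
uniformly for large $k$ and small $|x|$.

\begin{lemma}\label{lem:llt}
There is $\gamma_0>0$ such that the following hold for all large $t$.

{\rm(i)} For $x\ge0$ we have $\sum_{|k-ct|\ge x}p(k,a)\le Ce^{-bx^2/(t+x)}$.

{\rm(ii)} There is a smooth function $J_t$, with $J_t(ct)=0$, such that whenever $t^{-1/2}\log t\le\gamma\le\gamma_0$ and $|k-ct|\le\gamma t$,
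\[
p(k,a)=\frac{\lambda_a}{\rho}\,\frac{e^{-J_t(k)}}{w\sqrt{2\pi}}\,(1+O(\gamma)),\qquad J_t'(k)=\frac{k-ct}{w^2}\,(1+O(\gamma)).
\]
The second formula holds for real $k$, and both factors $1+O(\gamma)$ lie in $[1/2,2]$.
\end{lemma}

\begin{proof}
The vesicle has advanced at least $k\ge1$ compartments exactly when $\tau_0+S_{k-1}\le t$. Part (i) follows from the exponential tail of $\tau_0$ and Bernstein's inequality $\Prob\{|S_k-k/c|\ge x\}\le2e^{-bx^2/(k+x)}$.

For (ii), let $U_a$ be independent of $\tau_0$, with density $(\beta/\lambda_a)\Prob\{\tau>u,\zeta(u)=a\}$. Put $U=\tau_0+U_a$, so that $\E e^{b_1U}\le C$ for some $b_1>0$. Integrating over the time already spent in the current compartment gives
\begin{equation}\label{eq:pk}
p(k,a)=(\lambda_a/\beta)\,\E h_{k-1}(t-U).
\end{equation}
Let $J(k,v)=k\Lambda(x)$, with $x$ as in \eqref{eq:richter}, and let $J_t=J(\cdot,t)$. Then
\[
\partial_vJ=\Lambda'(x)/s_\tau,\qquad \partial_kJ=\Lambda(x)-v\Lambda'(x)/(ks_\tau).
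\]
As $w^2=c^3s_\tau^2t$, the formula for $J_t'$ follows. Both derivatives are $O(\gamma)$ when $k-ct$ and $v-t$ are $O(\gamma t)$. Thus for $0\le u\le\gamma t$,
\[
h_{k-1}(t-u)=(2\pi cts_\tau^2)^{-1/2}\exp\{-J_t(k)+O(\gamma(1+u))\}.
\]
If $\gamma_0$ is small, then $\E[e^{O(\gamma(1+U))};U\le\gamma t]=1+O(\gamma)$. The event $U>\gamma t$ contributes at most $Ce^{-b_1\gamma t}$ to \eqref{eq:pk}, because $h_{k-1}\le\sup h_1$. Since $J_t(k)\le C\gamma^2t\le b_1\gamma t/2$, this is $O(\gamma)$ times the main term. Finally, $\beta s_\tau\sqrt{ct}=\rho w$.
\end{proof}

We record two consequences. Use (ii) with $\gamma=t^{-1/2}\log t$ when $|k-ct|\le\sqrt t\log t$, and use (i) otherwise. For all integers $k$ and real $x$ with $|x-k|\le1$, we obtain
\begin{align}
p(k,a)&=(\lambda_a/\rho)\,\phi_t(x)\,(1+O(\ep_t))+O(e_t(k)),\label{eq:gauss}\\
p(k,a)&\le Cw^{-1}e^{-b|k-ct|/w}.\label{eq:dom}
\end{align}
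Here $\ep_t=t^{-1/2}\log^3t$. The nonnegative function $e_t$ vanishes for $|k-ct|\le\sqrt t\log t$ and satisfies $\sum_ke_t(k)=O(t^{-10})$.

\section{Recovery from the spatial system perspective}\label{sec:system}

\subsection{Independent particles and Gaussian laws}

The geometry of the axon plays no role in this subsection. Let $S$ be any finite set, and let $\pi=\bigotimes_y\mathrm{Pois}(\lambda_y)$, with all $\lambda_y$ in a fixed compact subset of $(0,\infty)$. A \emph{particle system} is a random vector $Z$ obtained by adding finitely many independent particles to an independent product Poisson vector with arbitrary means. Particle $j$ is at $y$ with probability $p_j(y)$ and is absent with the remaining probability. Define $m$, $f_j$ and $K$ by \eqref{eq:mK}, and let $d=d_{TV}(\mathrm{Law}(Z),\pi)$.

The pairing $\ip{z}{z'}=\sum_yz_yz'_y$ on $\mathbb C^S$ is bilinear. Let $Y$ be a standard complex Gaussian vector, with density proportional to $e^{-|z|^2}$. For an entire function $F$ put $\|F\|_*^2=\E|F(Y)|^2$. The monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal for this norm. The orthonormal Charlier basis $C_\alpha$ of $L^2(\pi)$ and Hermite basis $H_\alpha$ of $L^2(\mathcal N(0,I))$ are given by
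\[
\prod_y\Big(1+\frac{z_y}{\sqrt{\lambda_y}}\Big)^{k_y}e^{-\sqrt{\lambda_y}z_y}=\sum_\alpha\frac{z^\alpha C_\alpha(k)}{\sqrt{\alpha!}},\qquad
e^{\ip zx-\ip zz/2}=\sum_\alpha\frac{z^\alpha H_\alpha(x)}{\sqrt{\alpha!}}.
\]
The density $L$ of $Z$ with respect to $\pi$ grows at most exponentially, so it has an expansion $L=\sum c_\alpha C_\alpha$ in $L^2(\pi)$. Taking the expectation of the first identity at $k=Z$ gives
\begin{equation}\label{eq:F}
\sum_\alpha\frac{c_\alpha z^\alpha}{\sqrt{\alpha!}}=F(z):=e^{\ip mz}\prod_j\big(1+\ip{f_j}z\big)e^{-\ip{f_j}z}.
\end{equation}
In the same way, if $\|K\|<1$, the density $\tilde L=\sum\tilde c_\alpha H_\alpha$ of $\mathcal N(m,I-K)$ with respect to $\mathcal N(0,I)$ corresponds to
\[
\tilde F(z)=e^{\ip mz-\ip z{Kz}/2}.
\]
Diagonalizing $K$ shows that
\begin{equation}\label{eq:Ft}
\|\tilde F\|_*^2=\det(I-K^2)^{-1/2}\exp\ip m{(I+K)^{-1}m}.
\end{equation}
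We need a comparable bound for $F$. It must hold for all $\|K\|<1$ and must not involve $\tr K$, which can be large while $\|K\|_2$ is bounded.

\begin{lemma}\label{lem:L2}
Let $m$ and $f_j$ be any real vectors, let $K=\sum_jf_jf_j^T$, and define $F$ by the product in \eqref{eq:F}. If $\|K\|\le\kappa<1$, then $\log\|F\|_*^2\le C_\kappa(|m|^2+\|K\|_2^2)$.
\end{lemma}

\begin{proof}
For $u\in\mathbb C$ let $\psi(u)=\log|1+u|^2-2\re u$. Then $\psi(u)\le|u|^2$, and for $u\ne-1$,
\[
\psi(u+v)=\psi(u)-2\re\frac{uv}{1+u}+\psi\Big(\frac v{1+u}\Big).
\]
Choose $r_0\in(0,1/2]$ with $\kappa'=\kappa/(1-r_0)^2<1$. Define
\[
(A(u),B(u))=\begin{cases}(\psi(u),\,-2u/(1+u)),&|u|\le r_0,\\ (|u|^2,\,2\bar u),&|u|>r_0.\end{cases}
\]
For all $u$ and $v$ we then have
\begin{equation}\label{eq:psi}
\psi(u+v)\le A(u)+\re(B(u)v)+\frac{|v|^2}{(1-r_0)^2},\qquad |B(u)+2u|\le\frac{4|u|^2}{r_0}.
\end{equation}

Let $X$ have density $|F|^2/\|F\|_*^2$ with respect to the law of $Y$. Its relative entropy is $\mathcal E=\E\log|F(X)|^2-\log\|F\|_*^2$, which is finite. Talagrand's inequality \cite{talagrand}, for Gaussian coordinates of variance $1/2$, states that $X$ and $Y$ can be coupled with $\E|X-Y|^2\le\mathcal E$. Put $u_j=\ip{f_j}Y$ and $W=2m+\sum_jB(u_j)f_j$. By \eqref{eq:psi},
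\[
\log|F(X)|^2\le2\re\ip mY+\sum_jA(u_j)+|W|\,|X-Y|+\kappa'|X-Y|^2 .
\]
Take expectations, subtract $\mathcal E$, and complete the square. This gives
\[
\log\|F\|_*^2\le\sum_j\E A(u_j)+\frac{\E|W|^2}{4(1-\kappa')}.
\]

The law of $u_j$ is rotation invariant, and
\[
\sum_j\E|u_j|^4=2\sum_j|f_j|^4\le2\sum_{i,j}\ip{f_i}{f_j}^2=2\|K\|_2^2 .
\]
The function $\psi$ is harmonic in the unit disc and vanishes at $0$, so $\E[\psi(u_j);|u_j|\le r_0]=0$. Hence $\sum_j\E A(u_j)\le2\|K\|_2^2/r_0^2$. Next write
\[
W=2m-2KY+\sum_j(B(u_j)+2u_j)f_j .
\]
We have $\E|KY|^2=\|K\|_2^2$, and $|\sum_ja_jf_j|^2\le\|K\|\sum_j|a_j|^2$ for all complex $a_j$. The second inequality in \eqref{eq:psi} now gives $\E|W|^2\le C_\kappa(|m|^2+\|K\|_2^2)$.
\end{proof}

We also use the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite[Section 3, Theorem 3.18]{moo}, in the following form. For each $y\in S$ let $X_{y,0}=1,X_{y,1},\dots,X_{y,l}$ be orthonormal real random variables with third absolute moments at most $B$, the families being independent for different $y$. Let $X'$ be a second such array. Suppose that $Q(X)=\sum_{|\alpha|\le l}a_\alpha\prod_yX_{y,\alpha_y}$ satisfies $\sum a_\alpha^2\le B$, and $\sum_{\alpha:\alpha_y>0}a_\alpha^2\le\iota$ for every $y$. Then for $\chi\in C^3(\R)$,
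\begin{equation}\label{eq:moo}
|\E\chi(Q(X))-\E\chi(Q(X'))|\le C(l,B)\,\|\chi'''\|_\infty\sqrt\iota .
\end{equation}

\begin{proposition}\label{prop:gauss}
Consider a sequence of particle systems.

{\rm(a)} If $|m|\to\infty$, then $d\to1$ and $G(m,K)\to1$.

{\rm(b)} If $|m|$ is bounded, $\max_y|m_y|\to0$ and $\max_{j,y}p_j(y)\to0$, then $d-G(m,K)\to0$. If in addition $\liminf\|K\|\ge1$, then $d\to1$.
\end{proposition}

\begin{proof}
Put $\xi_y=(Z_y-\lambda_y)/\sqrt{\lambda_y}$. This vector has mean $m$ and covariance
\begin{equation}\label{eq:cov}
\operatorname{diag}\big(1+m_y/\sqrt{\lambda_y}\big)-K .
\end{equation}
Under $\pi$ it has mean $0$ and covariance $I$. Thus $\ip m\xi$ has means $|m|^2$ and $0$ under the two laws, and both variances are $O(|m|^2+|m|^3)$. The same holds for the two Gaussian laws. Chebyshev's inequality proves (a).

Under the hypotheses of (b),
\begin{equation}\label{eq:small}
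\max_j|f_j|^2+\max_yK_{yy}\le C\max_{j,y}p_j(y)\to0 .
\end{equation}
By passing to subsequences we may assume that $\|K\|$ and $\|K\|_2$ converge in $[0,\infty]$. There are three cases.

\emph{Case 1: $\lim\|K\|\ge1$.} Let $v$ be a unit eigenvector for the largest eigenvalue of $K$. Since $\|K\|v_y^2\le K_{yy}$, we have $\max_y|v_y|\to0$. By Lyapunov's theorem, $\ip v\xi$ is asymptotically standard normal under $\pi$. Under the law of $Z$ its variance tends to $0$, by \eqref{eq:cov}. An interval of vanishing length therefore has probability tending to $1$ under one law and to $0$ under the other. So $d\to1$, and the same test shows that $G\to1$.

\emph{Case 2: $\lim\|K\|<1$ and $\|K\|_2\to\infty$.} Consider
\[
T=\ip\xi{K\xi}-\sum_yK_{yy}Z_y/\lambda_y .
\]
This is the Charlier series that corresponds to the polynomial $\ip z{Kz}$. Under $\pi$ it therefore has mean $0$ and variance $2\|K\|_2^2$.

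To find its moments under the law of $Z$, replace each Poisson variable, of mean $\nu_y$ say, by $l$ extra particles, each present at $y$ with probability $\nu_y/l$. Keep $K$ fixed. As $l\to\infty$ the moments of $T$ converge, and the sum of $|f_j|^2$ over the extra particles tends to $0$. Let $v_j$ be the vector with coordinates $\one\{\text{particle $j$ is at }y\}/\sqrt{\lambda_y}-f_j(y)$, and let $\Sigma_j$ be its covariance. The $v_j$ are independent, centered and uniformly bounded, $\xi=m+\sum_jv_j$, and eventually $\sum_j\Sigma_j\preceq2I$. Expanding gives
\[
T=\ip m{Km}-\sum_j\ip{f_j}{Kf_j}+2\sum_j\ip{K(m-f_j)}{v_j}+\sum_{i\ne j}\ip{v_i}{Kv_j}.
\]
The third term has variance at most $C|Km|^2+C\sum_j|Kf_j|^2$. The fourth has variance $2\sum_{i\neq j}\tr(K\Sigma_iK\Sigma_j)\le8\|K\|_2^2$. Letting $l\to\infty$ and using $\tr K^3\le\|K\|_2^2$, we find
\[
\E T=-\|K\|_2^2+O(1),\qquad \operatorname{Var}T=O(\|K\|_2^2).
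\]
Chebyshev's inequality gives $d\to1$. For the Gaussian laws, the statistic $\ip x{Kx}-\tr K$ has means $0$ and $\ip m{Km}-\|K\|_2^2$, and variances at most $2\|K\|_2^2+4|m|^2$. Hence $G\to1$ as well.

\emph{Case 3: $\lim\|K\|<1$ and $\|K\|_2$ is bounded.} Choose $\theta>1$ with $\theta^2\lim\|K\|<1$. Apply Lemma \ref{lem:L2} and \eqref{eq:Ft} to $\theta m$ and $\theta f_j$. They give
\begin{equation}\label{eq:tail}
\sum_\alpha\theta^{2|\alpha|}(c_\alpha^2+\tilde c_\alpha^2)\le C .
\end{equation}
So truncating $L$ and $\tilde L$ at degree $l$ changes them by $O(\theta^{-l})$ in $L^2$. Fix $l$, and let a subscript $\le l$ denote this truncation.

As power series,
\[
F=\tilde F\exp\Big(\sum_{k\ge3}\frac{(-1)^{k-1}}k\,P_k\Big),\qquad P_k(z)=\sum_j\ip{f_j}z^k .
\]
For $k\ge3$, Wick's formula and \eqref{eq:small} give
\[
\|P_k\|_*^2=k!\sum_{i,j}\ip{f_i}{f_j}^k\le k!\max_j|f_j|^{2k-4}\,\|K\|_2^2\to0 .
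\]
By Gaussian hypercontractivity, $\|PQ\|_*\le C_l\|P\|_*\|Q\|_*$ for polynomials of degree at most $l$, in any dimension. Hence
\[
\sum_{|\alpha|\le l}(c_\alpha-\tilde c_\alpha)^2=\|F_{\le l}-\tilde F_{\le l}\|_*^2\to0 .
\]
Moreover $\partial_y\tilde F=(m_y-(Kz)_y)\tilde F$, so
\[
\sum_{|\alpha|\le l,\ \alpha_y>0}\tilde c_\alpha^2\le\|\partial_y\tilde F_{\le l}\|_*^2\le C_l\big(m_y^2+(K^2)_{yy}\big)\le C_l(m_y^2+K_{yy}).
\]
This tends to $0$ uniformly in $y$. Apply \eqref{eq:moo} to the coefficients $\tilde c_\alpha$ and to the arrays of one-variable Charlier and Hermite polynomials. The function $|x-1|$ is a uniform limit of smooth functions with bounded third derivative, so
\[
\E_\pi|L_{\le l}-1|-\E_{\mathcal N(0,I)}|\tilde L_{\le l}-1|\to0 .
\]
Now $2d=\E_\pi|L-1|$ and $2G=\E_{\mathcal N(0,I)}|\tilde L-1|$. By \eqref{eq:tail}, $\limsup|d-G|\le C\theta^{-l}$. Let $l\to\infty$.
\end{proof}

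\subsection{The distance of the axon from equilibrium}

In the axon, transport smooths the mean profile. This makes the hypothesis on $\max_y|m_y|$ automatic, and we obtain our main result.

\begin{proposition}\label{prop:main}
In the model of Definitions \ref{def:model} and \ref{def:pert}, take any sequence of lengths $N$, perturbations $(R,\eta)$ and times $t$ such that
\[
t\to\infty\qquad\text{and}\qquad\log(1+\max_i\eta_i)=o(t).
\]
Then
\[
d(t)-G(m,K)\to0 .
\]
Moreover, $\max_y|m_y|\to0$ along every subsequence on which $|m|$ is bounded.
\end{proposition}

\begin{proof}
By \eqref{eq:dom}, $\max_{j,y}p_j(y)\to0$. In view of Proposition \ref{prop:gauss}, it is enough to prove the last assertion. So let $|m|$ be bounded.

Put $\bar\eta=2+\max_i\eta_i$ and $\gamma=(t^{-1}\log\bar\eta)^{1/4}$. Then $\gamma\to0$, while $\gamma^2t$ is of larger order than both $\log\bar\eta$ and $\log^2t$. Fix an integer $l\ge1$. By Lemma \ref{lem:llt}(ii),
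\[
p(k-l,a)=(1+o(1))\,p(k,a)\qquad\text{uniformly for }|k-ct|\le\gamma t/2 .
\]
By Lemma \ref{lem:llt}(i), the starting compartments $x$ with $|i-x-ct|>\gamma t/2$ contribute at most $C\bar\eta te^{-b\gamma^2t}=o(1)$ to $\sum_jp_j$ and to $g$, both at $(i,a)$ and at $(i-l,a)$. The functions $g$ and $\sum_jp_j$ are bounded, because $g\le\lambda$ and $|m|$ is bounded. Therefore
\[
m_{(i-l,a)}=m_{(i,a)}+o(1)\qquad\text{uniformly in }i\le N,
\]
where $m$ is zero at compartments with nonpositive index. For every fixed $l$, summing squares over $l$ consecutive compartments gives $l\max_ym_y^2\le|m|^2+o(1)$. Let $l\to\infty$.
\end{proof}

To evaluate the formula we use three facts about $G$. First,
\begin{equation}\label{eq:G1}
G(m,0)=\erf\big(|m|/\sqrt8\big).
\end{equation}
Second, if $\|K\|,\|K'\|\le\kappa<1$, then Pinsker's inequality gives
\begin{equation}\label{eq:G2}
|G(m,K)-G(m',K')|\le C_\kappa\big(|m-m'|+\|K-K'\|_2\big).
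\end{equation}
This also holds for infinite products of normal laws. Third,
\begin{equation}\label{eq:G3}
G(m,K)\ge G(0,K).
\end{equation}
To see this, let $\|K\|<1$ and let $E$ be the set where the density of $\mathcal N(0,I-K)$ is at least that of $\mathcal N(0,I)$. It is symmetric and convex. By Anderson's inequality \cite{anderson}, translating such a set cannot increase its $\mathcal N(0,I)$ measure. Testing with $E+m$ gives \eqref{eq:G3}.

For bounded configurations, $|m|$ can be computed from the heat kernel.

\begin{lemma}\label{lem:mean}
Let $R=\{1,\dots,n\}$ with $n\le t^2$, and let $\eta_i\le M$ for a fixed $M$. Put $h=\sum_{i\le n}(\eta_i-\rho)\one_{(i-1,i]}$. As $t\to\infty$, uniformly in $N$, $n$ and the perturbation,
\[
|m|=\rho^{-1/2}\|h*\phi_t\|_{L^2(-\infty,N)}+O\big(\ep_t\|\one_{(0,n]}*\phi_t\|_{L^2(-\infty,N)}\big)+o(1).
\]
\end{lemma}

\begin{proof}
Let $i\le N$ be an integer and let $u\in(i-1,i]$. Summing \eqref{eq:gauss} over the inserted and the removed vesicles gives
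\[
m_{(i,a)}=\frac{\sqrt{\lambda_a}}\rho(h*\phi_t)(u)+O\big(\ep_t(\one_{(0,n]}*\phi_t)(u)\big)+O\Big(\sum_{x=1}^ne_t(i-x)\Big).
\]
The last term has norm $O(nt^{-10})$. Take $L^2$ norms in $(u,a)$ and use $\lambda_0+\lambda_1=\rho$.
\end{proof}

\subsection{Recovery from a depleted segment}\label{sec:gap}

We now return to the perturbation considered in \cite{pmr}.

\begin{proposition}\label{prop:gap}
Let $R=\{x+1,\dots,x+n\}$, $\eta=0$ and $D=N-x\ge n$. As $t\to\infty$, uniformly in $x$, $n$ and $D$,
\begin{equation}\label{eq:V}
d(t)=\erf\sqrt{V/8}+o(1),\qquad V=\rho w\int_{(ct-D)/w}^\infty\big(\Phi(u+n/w)-\Phi(u)\big)^2du .
\end{equation}

{\rm(a)} Suppose that $n\to\infty$ and $n^4/D\to\omega\in[0,\infty)$. For $s>0$,
\[
d(sn^4)\to\begin{cases}\erf\Big(\sqrt{\rho/(16\sigma\sqrt{\pi s})}\Big),&\omega cs<1,\\ 0,&\omega cs>1.\end{cases}
\]

{\rm(b)} Suppose that $n^4/D\to\infty$. Then $d(sD/c)$ tends to $1$ for $0<s<1$ and to $0$ for $s>1$. Let $w_0=\sigma\sqrt{D/c}$, and let $z_*$ be the positive root of
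\[
\rho w_0\big(1-e^{-zn/w_0}\big)^2e^{-z^2}=4\pi z^3 .
\]
Then $z_*^2\sim\log\big(\min(n^2,D)/\sqrt D\big)$, and for every $s\in\R$,
\begin{equation}\label{eq:ts}
d(t_s)\to\erf\sqrt{e^{-s}/8},\qquad t_s=\frac Dc+\frac{w_0}c\Big(z_*+\frac s{2z_*}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Here $K=0$, and $m$ vanishes upstream of $R$, so we may take $x=0$. A change of variables gives $V=\rho\|\one_{(0,n]}*\phi_t\|^2_{L^2(-\infty,D)}$. If $n\le t^2$, Lemma \ref{lem:mean} gives $|m|=(1+O(\ep_t))\sqrt V+o(1)$. If $n>t^2$, both $|m|$ and $V$ tend to infinity, since they increase with $n$ and do so for $n=\lfloor t^2\rfloor$. Now \eqref{eq:V} follows from Proposition \ref{prop:main} and \eqref{eq:G1}.

In (a), $\ell=n/w\to0$, and $(\Phi(\cdot+\ell)-\Phi)/\ell\to\phi$ in $L^2(\R)$. Also $\rho w\ell^2=\rho/(\sigma\sqrt s)$ and $\int\phi^2=1/(2\sqrt\pi)$. The lower limit of integration tends to $-\infty$ if $\omega cs<1$, and to $+\infty$ if $\omega cs>1$. This proves (a).

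In (b), put $B=\min(n^2,D)/\sqrt D$, which tends to infinity. At $t=sD/c$ with $s<1$, we have $V\ge bw\min(n/w,1)^2\asymp B$. With $s>1$, the lower limit of integration is of order $\sqrt D$ and $V\to0$.

For the profile, note that uniformly in $\ell>0$, as $u\to\infty$,
\[
\Phi(u+\ell)-\Phi(u)=\phi(u)\int_0^\ell e^{-uv-v^2/2}dv=\phi(u)\,\frac{1-e^{-u\ell}}u\,(1+O(u^{-2})).
\]
For $u\ge z$, the ratio of $(1-e^{-u\ell})/u$ to its value at $z$ lies in $[z/u,1]$. Hence, uniformly in $\ell$, as $z\to\infty$,
\begin{equation}\label{eq:A}
\int_z^\infty(\Phi(u+\ell)-\Phi(u))^2du\sim\frac{(1-e^{-z\ell})^2e^{-z^2}}{4\pi z^3}.
\end{equation}
The right side decreases strictly from $\infty$ to $0$, so $z_*$ is well defined. For $z\ge1$,
\[
\tfrac12\min(\ell,1)\le1-e^{-z\ell}\le z\min(\ell,1).
\]
It follows that $z_*\to\infty$ and $z_*^2=\log B+O(\log z_*)$. At $t=t_s$ we have $w/w_0=1+O(z_*/\sqrt D)$. Since $z_*^2=O(\log D)$, the lower limit $z=(ct-D)/w$ satisfies $z^2=z_*^2+s+o(1)$. Also $zn/w\sim z_*n/w_0$. By \eqref{eq:A}, $V\to e^{-s}$.
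\end{proof}

No vesicle moves backward, so the choice $D=n$ describes the segment $R$ observed by itself, in an axon of any length. Its full configuration returns to equilibrium at time
\[
\frac nc+(1+o(1))\frac{\sigma}{c^{3/2}}\sqrt{\frac{n\log n}2}.
\]
The weaker criterion of \cite{pmr} can also be evaluated exactly. At $t=sn/c$ the total counts on and off transport in $R$ are Poisson, with means $n\lambda_a(\min(s,1)+o(1))$ by \eqref{eq:gauss}. They come within a fraction $\ep\in(0,1)$ of their equilibrium means at time $(1-\ep+o(1))n/c$. Merging $R$ into one compartment, as in \cite{pmr}, gives asymptotically the larger time $(n/c)\log(1/\ep)$.

The rest of the axon remembers the gap for much longer. As an illustration, we evaluate the leading term of \eqref{eq:V} with the parameters of Section \ref{sec:model}, for a gap near the soma of a one meter axon. For a 1 micron gap it falls to $1/2$ in about four hours. For a 10 micron gap it is still about $0.9$ when the deficit approaches the distal end, 46 days later.

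\subsection{Slowest and fastest recovery of the whole axon}\label{sec:whole}

Now let $R=\{1,\dots,N\}$, so that the initial number of vesicles in every compartment is prescribed. Even if the mean profile is right, the fluctuations are missing, and $K$ cannot be neglected.

For $s\in\R$ let $\mathcal H_s$ be the operator on $L^2(0,\infty)$ with kernel $\phi(x+u+s)$. It is self-adjoint and Hilbert--Schmidt, so it attains its norm. The function $\mathcal H_sf$ is a restriction of a reflected translate of $\phi*f$. Plancherel's theorem therefore gives $\|\mathcal H_s\|<1$. Let $\kappa_1(s)\ge\kappa_2(s)\ge\cdots$ be the eigenvalues of $\mathcal H_s^2$, and define
\[
\Psi(s)=d_{TV}\Big(\bigotimes_{k\ge1}\mathcal N(0,1-\kappa_k(s)),\ \bigotimes_{k\ge1}\mathcal N(0,1)\Big)>0 .
\]
As $s\to\infty$, $\Psi(s)\to0$ by \eqref{eq:G2}. As $s\to-\infty$, testing $\mathcal H_s$ on $\one_{(0,|s|)}$ shows that $\kappa_1(s)\to1$, so $\Psi(s)\to1$. Up to a change of variables, $\mathcal H_s^2$ is the operator that Rider and Sinclair \cite{rs} found in the law of the largest real eigenvalue of the real Ginibre ensemble.

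\begin{proposition}\label{prop:whole}
Let $R=\{1,\dots,N\}$ and $N\to\infty$. Call a sequence of perturbations admissible if $\log(1+\max_i\eta_i)=o(N)$.

{\rm(a)} For every admissible sequence, $d(sN/c)$ tends to $1$ for $0<s<1$ and to $0$ for $s>1$.

{\rm(b)} Fix an integer $M\ge0$ and $s\in\R$. Let $t_s$ be as in \eqref{eq:ts}, with $n=D=N$. Then
\[
\sup_{\max_i\eta_i\le M}d(t_s)\to\erf\Big(\max\{1,M/\rho-1\}\sqrt{e^{-s}/8}\Big).
\]

{\rm(c)} For every admissible sequence and every $s\in\R$,
\[
\liminf_{N\to\infty}\,d\big(N/c+s\sigma c^{-3/2}\sqrt N\big)\ge\Psi(s).
\]
For the evenly spaced configuration $\eta_i=\lfloor\rho i\rfloor-\lfloor\rho(i-1)\rfloor$, the limit exists and equals $\Psi(s)$.
\end{proposition}

\begin{proof}
(a) Let $t=sN/c$. Suppose that $s>1$. By Lemma \ref{lem:llt}(i), the expected number of inserted or removed vesicles whose paths have not left the axon is at most $e^{o(N)-bN}$. When there are none, the perturbed and unperturbed axons agree. So $d\to0$.

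Suppose that $s<1$. By Proposition \ref{prop:gauss}(a) we may assume that $|m|$ is bounded, and then $\max_y|m_y|\to0$. For small $\gamma\ge0$ let $I_\gamma$ be the set of compartments in $(ct+\gamma N,N-\gamma N]$. Fix $\gamma>0$. By \eqref{eq:gauss}, $g(i,a)\to\lambda_a$ uniformly on $I_{2\gamma}$. The expected number of inserted vesicles in $I_{2\gamma}$ is therefore $(\rho+o(1))|I_{2\gamma}|$.

By Lemma \ref{lem:llt}(i), the vesicles with $x_j+ct\notin(ct+\gamma N,N-\gamma N]$ contribute $o(1)$ to this number. So there are at least $(\rho-o(1))|I_{2\gamma}|$ other inserted vesicles, and each of them lies in $I_0$ with probability $1-o(1)$. Put $v_{(i,a)}=\sqrt{\lambda_a}\one\{i\in I_0\}$. Then
\[
\|K\|\ge\frac{\ip v{Kv}}{|v|^2}=\frac{\sum_j\Prob\{\text{vesicle $j$ is in }I_0\}^2}{\rho|I_0|}\ge1-\frac{4\gamma}{1-s}-o(1).
\]
Since $\gamma$ is arbitrary, $\liminf\|K\|\ge1$. Proposition \ref{prop:gauss}(b) gives $d\to1$.

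(b) At $t=t_s$ we have $(ct-N)/w\to\infty$. Summing the square of \eqref{eq:dom} over starting and final compartments gives
\[
\|K\|_2\le\tr K\le CMe^{-b(ct-N)/w}\to0 .
\]
Let $\theta=\max\{1,M/\rho-1\}$. In Lemma \ref{lem:mean} we have $|h|\le\theta\rho\one_{(0,N]}$. For $\eta\equiv0$ or for $\eta\equiv M$, equality holds and $h$ has constant sign. The proof of Proposition \ref{prop:gap} showed that $V\to e^{-s}$. Hence $\sup|m|\to\theta e^{-s/2}$. Apply Proposition \ref{prop:main}, \eqref{eq:G1} and \eqref{eq:G2}.

(c) At the stated time, $(ct-N)/w\to s$. Again we may assume that $|m|$ is bounded, so that $\max_y|m_y|\to0$. We show that this alone forces the eigenvalues of $K$ to converge in $\ell^2$ to those of $\mathcal H_s^2$.

We first identify the initial density near the soma. For $u\ge0$ put $i_u=N-\lfloor uw\rfloor$. Applying \eqref{eq:gauss} to $g$ gives
\begin{equation}\label{eq:match}
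\frac1{\lambda_a}\sum_jp_j(i_u,a)=\frac{g(i_u,a)}{\lambda_a}+o(1)\to\int_0^\infty\phi(x+u+s)\,dx .
\end{equation}
Fix $A\ge2|s|+2$. Call vesicle $j$ \emph{near} if $x_j\le Aw$, and \emph{far} otherwise. Uniformly over near vesicles and bounded $u$,
\begin{equation}\label{eq:near}
p_j(i_u,a)=\frac{\lambda_a}{\rho w}\,\phi(x_j/w+u+s)\,(1+o(1)).
\end{equation}
By \eqref{eq:match} and \eqref{eq:near}, the measures $\mu_N=(\rho w)^{-1}\sum_j\delta_{x_j/w}$ are bounded on every $[0,A]$. Let $\mu$ be a subsequential vague limit on $[0,\infty)$.

A far vesicle has $N-x_j\le ct-Aw/2$ for large $N$. If $l\ge0$ and $N-l-x_j\ge ct-\gamma_0t$, then Lemma \ref{lem:llt}(ii) gives
\[
p_j(N-l,a)\le4e^{-Al/(4w)}p_j(N,a).
\]
The remaining pairs $(j,l)$ have total probability $o(1)$, by Lemma \ref{lem:llt}(i) and admissibility. Since $\sum_jp_j(N,a)$ is bounded,
\begin{equation}\label{eq:far}
\sum_{j\text{ far}}p_j(N-l,a)\le Ce^{-Al/(4w)}+r_l,\qquad r_l\ge0,\quad\sum_lr_l=o(1),
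\end{equation}
with $C$ independent of $A$. Insert \eqref{eq:near} and \eqref{eq:far} in \eqref{eq:match}. Let $N\to\infty$, and then let $A\to\infty$ through points that are not atoms of $\mu$. After cancelling a factor $e^{-us-u^2/2}$, we obtain
\[
\int e^{-ux}\phi(x+s)\,\mu(dx)=\int_0^\infty e^{-ux}\phi(x+s)\,dx\qquad\text{for all }u>0 .
\]
By uniqueness of Laplace transforms, $\mu$ is Lebesgue measure. So $\mu_N$ converges vaguely to Lebesgue measure.

Next embed $\R^S$ isometrically in $L^2(0,\infty)\otimes\R^2$ by $(\mathcal Uv)(u,a)=\sqrt w\,v_{(i_u,a)}$, with the value $0$ if $i_u\le0$. Let $\mathbf e$ be the unit vector with coordinates $\sqrt{\lambda_a/\rho}$. By \eqref{eq:near} and \eqref{eq:dom},
\[
\sqrt{\rho w}\;\mathcal Uf_j-\phi(x_j/w+\cdot+s)\otimes\mathbf e\to0\quad\text{in }L^2,
\]
uniformly over near vesicles. Their contribution to $\mathcal UK\mathcal U^*$ therefore converges in Hilbert--Schmidt norm to the operator with kernel
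\[
\int_0^A\phi(x+u+s)\phi(x+u'+s)\,dx\;\mathbf e\mathbf e^T .
\]
The contribution of the far vesicles is positive semidefinite. By \eqref{eq:dom} and \eqref{eq:far}, its trace is at most
\[
\frac Cw\sum_{j\text{ far}}\sum_yp_j(y)\le\frac CA+o(1).
\]
Letting $A\to\infty$, we conclude that $\mathcal UK\mathcal U^*\to\mathcal H_s^2\otimes\mathbf e\mathbf e^T$ in Hilbert--Schmidt norm. By the Hoffman--Wielandt inequality, the ordered eigenvalues converge in $\ell^2$. Thus $G(0,K)\to\Psi(s)$ by \eqref{eq:G2}. The lower bound follows from Proposition \ref{prop:main} and \eqref{eq:G3}.

It remains to treat the evenly spaced configuration. Its function $H(x)=\int_{-\infty}^xh$ vanishes for $x\le0$ and satisfies $|H|\le1$. Hence
\[
|(h*\phi_t)(x)|=|(H*\phi_t')(x)|\le\frac1w\int_{-\infty}^{(x-ct)/w}|\phi'(u)|\,du .
\]
In $L^2(-\infty,N)$ this function has norm $O(w^{-1/2})$, while $\one_{(0,N]}*\phi_t$ has norm $O(w^{1/2})$. Since $\ep_tw^{1/2}\to0$, Lemma \ref{lem:mean} gives $|m|\to0$. The convergence of the eigenvalues therefore applies, and \eqref{eq:G2} gives $G(m,K)\to\Psi(s)$.
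\end{proof}

\section{Discussion}

Proposition \ref{prop:main} shows that, at large times and for subexponential perturbations, only two things distinguish a perturbed axon from one at equilibrium: an error in the mean and a lack of fluctuations. After a depletion only the first is present. Spreading erases it in a time of order $n^4$, unless drift expels it sooner. For the evenly spaced configuration only the second is present in the cutoff window. The mean is then already correct, but the distance stays positive until vesicles from the soma have replaced the original ones. The equations for the means therefore do not by themselves determine recovery from a general configuration.

The limits in Propositions \ref{prop:gap} and \ref{prop:whole} depend on the kinetics only through $c$, $\sigma$ and $\rho$. These are the speed of a labeled pulse, its rate of spreading, and the density of vesicles. Non-exponential stepping or rebinding times, within the assumptions of Definition \ref{def:model}, change these three numbers and nothing else in the limits.

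Some limitations remain. We have not estimated the rate at which the error in Proposition \ref{prop:main} vanishes, so the numerical values in Section \ref{sec:gap} carry no error bounds. Waiting times without exponential moments are excluded, as are interactions between vesicles. Proposition \ref{prop:gauss} allows retrograde motion and position-dependent rates, provided the equilibrium means stay bounded above and below. Explicit profiles for such models would require a replacement for Lemma \ref{lem:llt}.

\end{document}
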